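# A Short Proof of the Monotone Convergence of Parallel Multisplitting Explicit AOR Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**—Y.-M. Wang proved that the parallel multisplitting explicit AOR method, started from ordered upper and lower solutions of a finite difference system $AU=F(U)+G$, converges monotonically to the maximal and minimal solutions between them. The multisplitting is assumed nonnegative, $F$ is continuous and satisfies a one-sided Lipschitz condition, and the parameters satisfy $0\le r\le 1$ and $0<\omega\le 1$. The matrix $A$ may be singular. We give a short, self-contained proof of this theorem under the same hypotheses. It rests on two observations: one step of the method preserves order, and its increment is a fixed nonnegative nonsingular triangular matrix times the residual. Wang's results on uniqueness and global convergence, which need an additional upper Lipschitz bound, and his comparison of acceleration factors follow in a few lines each.

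**Keywords**—Semilinear elliptic boundary value problem, Multisplitting, AOR method, Upper and lower solutions, Monotone convergence.

## 1. INTRODUCTION

Finite difference methods turn semilinear elliptic problems into large nonlinear algebraic systems. On a rectangular domain $\Omega\subset\mathbf R^n$, consider

$$
\begin{aligned}
-\sum_{i=1}^n\frac{\partial}{\partial x_i}\Big(a_i(x)\frac{\partial u}{\partial x_i}\Big)&=f(x,u), && x\in\Omega,\\
b_1(x)\frac{\partial u}{\partial\nu}+b_0(x)u&=g(x), && x\in\partial\Omega,
\end{aligned}\tag{1.1}
$$

with $a_i>0$, $b_0,b_1\ge0$, $b_0+b_1>0$, and continuous $f$ and $g$. The usual discretization has the form

$$AU=F(U)+G,\qquad F(U)=(F_1(U_1),\dots,F_N(U_N))^\top,\tag{1.2}$$

where $G\in\mathbf R^N$, **each $F_i$ is continuous**, and $A=(a_{i,j})$ satisfies

$$a_{i,i}>0,\qquad a_{i,j}\le0\quad(j\ne i),\qquad a_{i,i}\ge\sum_{j\ne i}|a_{i,j}|.\tag{1.3}$$

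Only these properties of the system will be used. They allow the singular matrices that arise from pure Neumann conditions.

Multisplittings were introduced by O'Leary and White [1], and were applied to (1.2) by White [2] and Bai [3]. Wang [4] proposed an explicit AOR version that needs neither a nonsingular $A$ nor a monotone $F$. His main result, Theorem 3.1 of [4], is its monotone convergence from ordered upper and lower solutions.

For Jacobi and Gauss-Seidel iterations, such results are commonly proved by showing that each iterate is again an upper or lower solution (see, for example, [5]). This can fail for a multisplitting, as Example 5.1 shows. The proof in [4], which is the only earlier proof of the theorem known to us, instead follows the local iterates of every processor. It orders them by nested inductions over components and steps, and passes to the limit on each processor. A further induction shows that the local limits agree with the global one. Extremality is then obtained by applying the result again to new pairs of upper and lower solutions.

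Our purpose is to show that the local sequences need not be followed at all. We examine a single step $T$ of the method. The defining formulas show that $T$ preserves order, and one subtraction gives

$$T(U)=U+H\,\big(F(U)+G-AU\big),$$

where $H$ is nonnegative and triangular with positive diagonal. The sign of $H$ starts the two monotone sequences, and its nonsingularity identifies their limits.

The tools are classical, and the contribution is this reduction. The iteration of an order-preserving map from the two ends of an order interval is the argument of Kantorovich's lemma [6, Section 13.2]; we write it out in full. Monotone iterations in residual form, including the use of a nonsingular matrix to identify the limit, go back at least to Ortega and Rheinboldt [7]. The matrix $H$ is an instance of the weighted sum of inverses in [1]. Monotone convergence of related multisplitting methods for weakly nonlinear systems is studied in [8,9], whose full texts we have not consulted.

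Section 2 recalls the method. Section 3 proves the main theorem and then deduces uniqueness and global convergence. Section 4 compares acceleration factors, and Section 5 contains two examples. All four theorems are due to Wang and carry the same numbers as in [4].

## 2. THE MULTISPLITTING EXPLICIT AOR METHOD

Inequalities between vectors or matrices are entrywise. Let $S_1,\dots,S_\alpha$ be nonempty sets with union $\{1,\dots,N\}$, and let $\mathcal D=\operatorname{diag}(A)$. A *multisplitting* of $A$ is a family $(\mathcal D-\mathcal L_k,\mathcal U_k,E_k)$, $k=1,\dots,\alpha$, with the following properties.

(i) $A=\mathcal D-\mathcal L_k-\mathcal U_k$, where $\mathcal U_k=(u^{(k)}_{i,j})$ has zero diagonal, and the entries $l^{(k)}_{i,j}$ of $\mathcal L_k$ vanish unless $i,j\in S_k$ and $j<i$.

(ii) $E_k=\operatorname{diag}(e^{(k)}_1,\dots,e^{(k)}_N)\ge0$, $e_i^{(k)}=0$ for $i\notin S_k$, and $\sum_kE_k=I$.

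Fix a relaxation factor $r$, an acceleration factor $\omega$, and constants $M_i\ge0$. Put $p_i=a_{i,i}+M_i>0$.

**METHOD** [4]. Given $U^m$, processor $k$ sets $U_i^{m,k}=U_i^m$ for $i\notin S_k$. For $i\in S_k$, in increasing order, it computes

$$
\begin{aligned}
p_iU_i^{m,k}={}&\sum_{j<i}l^{(k)}_{i,j}\Big(rU_j^{m,k}+(1-r)U_j^m\Big)+\sum_{j\ne i}u^{(k)}_{i,j}U_j^m\\
&+M_iU_i^m+F_i(U_i^m)+G_i .
\end{aligned}\tag{2.1}
$$

The next iterate is

$$U^{m+1}=(1-\omega)U^m+\omega\sum_{k=1}^{\alpha}E_kU^{m,k}.\tag{2.2}$$

We write $T$ for the map $U^m\mapsto U^{m+1}$, which does not depend on $m$, and

$$R(U)=F(U)+G-AU$$

for the residual of (1.2).

## 3. CONVERGENCE OF THE METHOD

We begin with monotone convergence.

**DEFINITION 3.1.** *A vector $\overline U$ is an upper solution of (1.2) if $R(\overline U)\le0$, and $\underline U$ is a lower solution if $R(\underline U)\ge0$. They are ordered if $\underline U\le\overline U$. In that case we put*

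$$\mathbf K=\mathbf K(\underline U,\overline U)=\{U\in\mathbf R^N:\underline U\le U\le\overline U\}.$$

**THEOREM 3.1.** *Let $F$ be continuous, let (1.3) hold, and let the multisplitting satisfy*

$$\mathcal L_k\ge0,\qquad\mathcal U_k\ge0,\qquad k=1,\dots,\alpha.\tag{3.1}$$

*Suppose that $\overline U,\underline U$ are ordered upper and lower solutions, and that for some constants $\gamma_i$,*

$$F_i(s)-F_i(t)\ge-\gamma_i(s-t),\qquad\underline U_i\le t\le s\le\overline U_i,\quad i=1,\dots,N.\tag{3.2}$$

*Take $M_i=\max\{0,\gamma_i\}$, $r\in[0,1]$ and $\omega\in(0,1]$. Then the sequences $\{\overline U^m\}$ and $\{\underline U^m\}$ that the method produces from $\overline U^0=\overline U$ and $\underline U^0=\underline U$ converge to solutions $\overline U^*$ and $\underline U^*$ of (1.2), and*

$$\underline U\le\underline U^m\le\underline U^{m+1}\le\underline U^*\le\overline U^*\le\overline U^{m+1}\le\overline U^m\le\overline U,\qquad m\ge0.\tag{3.3}$$

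*Every solution $U^*\in\mathbf K$ satisfies $\underline U^*\le U^*\le\overline U^*$.*

**PROOF.** We use two properties of $T$.

(a) *$T$ is continuous and order preserving on $\mathbf K$.*

By (3.2), each continuous function $M_iU_i+F_i(U_i)+G_i$ is nondecreasing on $\mathbf K$. Formulas (2.1) and (2.2) build $T(U)$ from these functions and the coordinates of $U$ by finitely many linear combinations, all with nonnegative coefficients.

(b) *$T(U)=U+HR(U)$ for a constant lower triangular matrix $H\ge0$ with positive diagonal.*

Write $U=U^m$ and $d^k=U^{m,k}-U$. Subtracting $p_iU_i$ from (2.1) and using $A=\mathcal D-\mathcal L_k-\mathcal U_k$, we get

$$p_id_i^k=R_i(U)+r\sum_{j<i}l^{(k)}_{i,j}d_j^k,\qquad i\in S_k,\tag{3.4}$$

while $d_i^k=0$ for $i\notin S_k$. By forward substitution, for $i\in S_k$ the number $d_i^k$ is $R_i(U)/p_i$ plus a combination of $R_1(U),\dots,R_{i-1}(U)$ with constant nonnegative coefficients. By (2.2), $T_i(U)-U_i$ is $\omega$ times a convex combination of the $d_i^k$ with $i\in S_k$. This gives (b), with diagonal entries $\omega/p_i$.

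Since $R(\overline U)\le0\le R(\underline U)$, properties (a) and (b) yield

$$\underline U\le T(\underline U)\le T(\overline U)\le\overline U .$$

Hence $T$ maps $\mathbf K$ into itself, and applying $T^m$ to this chain gives $\underline U^m\le\underline U^{m+1}\le\overline U^{m+1}\le\overline U^m$. So both sequences converge and (3.3) holds. By continuity the limits are fixed points of $T$. As $H$ is nonsingular, the fixed points of $T$ are exactly the solutions of (1.2). Finally, for a solution $U^*\in\mathbf K$, applying $T^m$ to $\underline U\le U^*\le\overline U$ gives $\underline U^m\le U^*\le\overline U^m$, and we let $m\to\infty$. ∎

**REMARK 3.1.** Apart from (3.1) and the ranges of $r$ and $\omega$, the proof uses only that $p_i>0$ and that $U\mapsto\operatorname{diag}(M_i)U+F(U)$ is continuous and order preserving on $\mathbf K$. Under these conditions the diagonal dominance in (1.3) may be dropped, and $F_i$ may depend on all components of $U$.

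We turn to uniqueness. Here we need one outside fact, which was not used above: the spectral radius $\rho(B)$ of a nonnegative square matrix $B$ is an eigenvalue of $B$ (Perron-Frobenius; see [10, Chapter 2]). Take $c=\max_ia_{i,i}$ and $B=cI-A\ge0$. Then $A$ has a smallest real eigenvalue, namely $\underline\mu=c-\rho(B)$. For $\sigma<\underline\mu$ we have $c-\sigma>\rho(B)$, so

$$(A-\sigma I)^{-1}=\sum_{j\ge0}\frac{B^j}{(c-\sigma)^{j+1}}\ \ge\ \frac{I}{c-\sigma}\ \ge\ 0.\tag{3.5}$$

**THEOREM 3.2.** *In addition to the hypotheses of Theorem 3.1, suppose that*

$$F_i(s)-F_i(t)\le\sigma_i(s-t),\qquad\underline U_i\le t\le s\le\overline U_i,\quad i=1,\dots,N,\tag{3.6}$$

*with $\sigma=\max_i\sigma_i<\underline\mu$. Then $\underline U^*=\overline U^*$, and this vector is the only solution of (1.2) in $\mathbf K$.*

**PROOF.** The vector $W=\overline U^*-\underline U^*\ge0$ satisfies $AW=F(\overline U^*)-F(\underline U^*)\le\sigma W$. By (3.5), $W\le0$, so $W=0$. Every solution in $\mathbf K$ lies between $\underline U^*$ and $\overline U^*$, which gives uniqueness. ∎

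When both Lipschitz bounds hold on the whole line, the initial vector is arbitrary.

**THEOREM 3.3.** *Let (1.3) and (3.1) hold, and suppose that*

$$-\gamma_i(s-t)\le F_i(s)-F_i(t)\le\sigma_i(s-t)\qquad\text{for all real }t\le s,\quad i=1,\dots,N,\tag{3.7}$$

*with $\sigma=\max_i\sigma_i<\underline\mu$. Then (1.2) has exactly one solution. For $M_i=\max\{0,\gamma_i\}$, $r\in[0,1]$ and $\omega\in(0,1]$, the method converges to it from every $U^0\in\mathbf R^N$.*

**PROOF.** As in [4], we obtain upper and lower solutions from $(A-\sigma I)^{-1}$. Let $\mathbf 1=(1,\dots,1)^\top$ and $Z=(A-\sigma I)^{-1}\mathbf 1$. All components of $Z$ are positive, by (3.5). For $t\ge\|R(0)\|_\infty$, condition (3.7) gives

$$R(tZ)\le R(0)-t\mathbf 1\le0,\qquad R(-tZ)\ge R(0)+t\mathbf 1\ge0 .$$

By Theorem 3.2, each interval $\mathbf K(-tZ,tZ)$ contains exactly one solution. These intervals are nested and cover $\mathbf R^N$, so (1.2) has exactly one solution $U^*$.

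Given $U^0$, choose $t$ so large that also $-tZ\le U^0\le tZ$. By (a), $T^m(-tZ)\le U^m\le T^m(tZ)$, and both bounds tend to $U^*$ by Theorem 3.1. ∎

## 4. COMPARISON OF THE MONOTONE SEQUENCES

Property (a) also shows that increasing the acceleration factor within $(0,1]$ never slows the monotone sequences.

**THEOREM 4.1.** *Assume the hypotheses of Theorem 3.1, and let $0<\omega\le\omega'\le1$. Let $\{\overline U'^m\}$ and $\{\underline U'^m\}$ be the sequences obtained when $\omega$ is replaced by $\omega'$ and all other data are kept. Then*

$$\overline U'^m\le\overline U^m,\qquad\underline U^m\le\underline U'^m,\qquad m\ge0.\tag{4.1}$$

**PROOF.** Let $T'$ be the step with factor $\omega'$. Since (2.1) does not involve $\omega$, formula (2.2) gives $T'(U)-U=(\omega'/\omega)(T(U)-U)$. The first inequality in (4.1) holds for $m=0$. If it holds for $m$, then (a) for $T'$ and (3.3) give

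$$\overline U'^{m+1}\le T'(\overline U^m)=\overline U^m+\frac{\omega'}{\omega}\big(\overline U^{m+1}-\overline U^m\big)\le\overline U^{m+1}.$$

Reversing the inequalities proves the claim for the lower sequences. ∎

## 5. EXAMPLES

The first example explains why the proof uses the order preservation of $T$, and uses the sign of the residual only at the initial vectors.

**EXAMPLE 5.1.** Let $N=3$, $A=\operatorname{tridiag}(-1,2,-1)$, $F=G=0$, $M_i=0$ and $r=\omega=1$. Take

$$S_1=\{2\},\quad S_2=\{1,2,3\},\quad E_1=\operatorname{diag}(0,1,0),\quad E_2=\operatorname{diag}(1,0,1).$$

Let $\mathcal L_1=0$, let $\mathcal L_2$ be the strictly lower triangular part of $-A$, and put $\mathcal U_k=\mathcal D-\mathcal L_k-A$. Theorem 3.1 applies with $\underline U=0$ and $\overline U=(1,1,1)^\top$. The two processors return $(1,1,1)^\top$ and $(\frac12,\frac34,\frac38)^\top$, so

$$\overline U^1=\big(\tfrac12,1,\tfrac38\big)^\top,\qquad R(\overline U^1)=\big(0,-\tfrac98,\tfrac14\big)^\top .$$

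Thus $\overline U^1$ is not an upper solution, although the sequence $\{\overline U^m\}$ is nonincreasing.

The second example concerns the continuity of $F$, which in [4] is part of the standing assumptions on the boundary value problem. It cannot be omitted from Theorem 3.1.

**EXAMPLE 5.2.** Let $N=\alpha=1$, $A=1$, $G=0$ and $\omega=1$. Put $F(s)=s/2$ for $s>0$ and $F(s)=-1$ for $s\le0$. Then $\overline U=1$ and $\underline U=-1$ are ordered upper and lower solutions, and (3.2) holds with $\gamma_1=0$. The iterates $\overline U^m=2^{-m}$ tend to $0$, which does not solve (1.2).
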